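# A Short Proof of the Minimax Theorem for Variable Block Derivative Search with Time Delay

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Beamer and Wilde on locating the maximum of a unimodal function by blocks of derivative evaluations with delayed results. The block sizes and the constant delay are prescribed but arbitrary. Strategies are deterministic, and the derivative is assumed to vanish nowhere except possibly at the maximum. Each experiment is assigned a weight, and the weights of the experiments still awaiting results are deducted from the length of the interval containing them. Optimality then follows from one averaging step. The same weights are the spacings of the optimal strategy, which gives its feasibility.

## 1. Introduction

An experimenter seeking the maximum of a unimodal function may have to begin new measurements before the earlier ones are finished. Suppose that $k_n$ evaluations of the derivative are begun in period $n$, and that their results arrive at the end of period $n+\tau$. How long an interval can be reduced to unit length by $N$ such blocks?

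For $\tau=0$ and all $k_n=1$, the answer is given by bisection. Beamer and Wilde [3] solved the problem for all $\tau$ and all $k_1,\dots,k_N$. The discrete problem with all $k_n=1$ was later solved by Ambainis, Bloch, and Schweizer [2]. A Kraft-type inequality for that problem appears in [1], while [6] allows an answer to be lost and [5] treats parallel questions with delayed answers.

The optimality proof in [3] converts a sequential search into a simultaneous one and counts the experiments of the latter. This produces a recurrence in which the block sizes occur in the opposite order to that required by the strategy. For equal blocks the order is immaterial. For variable blocks, both recurrences are expanded into multiple sums to show that their last terms agree.

The proof below works directly with the recurrence of the strategy. It needs no simultaneous search, no count of outcomes, no second recurrence, and no expansion. Instead, an adversary chooses the results so as to keep one quantity, the *free length*, large.

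Choosing answers by averaging a conserved quantity is Berlekamp's method for search with errors [4], applied to comparison search in [7]. What is supplied here is a suitable quantity for search with delay. The theorem and the strategy belong to [3], and the feasibility argument is the two-case argument of that paper, restated as an invariant. The comparison of proofs is made with [3], the only proof of the full theorem known to me; I have not been able to examine the proofs in [1, 2, 5, 6].

## 2. Definitions

Let $f$ be differentiable on $[0,d]$ with its maximum at $x^*$, and let $f'(x)>0$ for $x<x^*$ and $f'(x)<0$ for $x>x^*$. (The exclusion of other stationary points is tacit in [3]. Without it, every experiment could return zero and no search would be possible.)

An *experiment* at $x$ returns the value $f'(x)$. Integers $N\ge1$, $\tau\ge0$, and $k_1,\dots,k_N\ge0$ are given, and $k_n=0$ for $n>N$. Each *period* $n=1,\dots,N+\tau$ has two steps:

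1. Block $n$, consisting of $k_n$ experiments $x_{1,n},\dots,x_{k_n,n}$, is placed.
2. If $n>\tau$, the results of block $n-\tau$ are received.

A *strategy* determines the positions in each block from the results already received. It may use their numerical values as well as their signs. An experiment is *pending* if it has been placed and its result has not been received.

At the end of period $n$, let $l_n$ be the largest of $0$ and the points that have returned a positive result. Let $r_n$ be the smallest of $d$ and the points that have returned a nonpositive result. The *intervals of uncertainty* $U_n=[l_n,r_n]$ are nested and contain $x^*$, with $U_0=[0,d]$. A strategy is *feasible* on $[0,d]$ if $U_{N+\tau}$ has length at most $1$ for every $f$. (One could also stop at a zero result, which identifies $x^*$. This does not affect the theorem, since the adversary below never returns zero.)

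Finally, let $l_n'$ be the rightmost pending experiment in $U_n$ at the end of period $n$, or $l_n$ if there is none. This is the meaning used in the proof and the example of [3]; the formula printed there has an extra summand $l_n$.

## 3. The Search Strategy

**Theorem** (Beamer and Wilde). *In the setting of Section 2, define*

(3.1) $\quad L_n=1,\qquad n\le0,$

(3.2) $\quad L_n=k_{N-n+1}L_{n-1-\tau}+L_{n-1},\qquad 1\le n\le N.$

*No strategy is feasible on $[0,d]$ when $d>L_N$. On $[0,L_N]$, the strategy*

(3.3) $\quad x_{i,n}=l'_{n-1}+iL_{N-n-\tau},\qquad i=1,\dots,k_n,$

*is feasible, and is therefore minimax.*

*Proof.* Give each experiment of block $n$ the *weight* $w_n=L_{N-n-\tau}$, and write $R_n=L_{N-n}$. These numbers are positive, with $R_0=L_N$ and $R_{N+\tau}=1$. Only two relations between them are needed:

(3.4) $\quad R_{n-1}-k_nw_n=R_n,\qquad 1\le n\le N+\tau,$

(3.5) $\quad w_{n-\tau}=R_n,\qquad \tau<n\le N+\tau.$

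The first is (3.2) for $n\le N$ and reads $1-0=1$ for $n>N$. The second holds by definition. They correspond to the two steps of a period.

### (a) Optimality

Define the *free length* of an interval to be its length minus the total weight of the pending experiments in its interior.

Let $d>L_N$, and fix any strategy. Results $\pm1$ will be chosen so that

(3.6) $\quad$ *at the end of period $n$, the free length of $U_n$ exceeds $R_n$.*

For $n=0$ this says that $d>L_N$. Suppose it holds for $n-1$. Placing block $n$ lowers the free length of $U_{n-1}$ by at most $k_nw_n$, so by (3.4) that free length still exceeds $R_n$. If $n\le\tau$, this proves (3.6).

Otherwise the results of block $n-\tau$ are due. Let its experiments occupy $m\ge0$ interior points of $U_{n-1}$. Each has weight $R_n$ by (3.5), so when they cease to be pending, the free length of $U_{n-1}$ exceeds $(m+1)R_n$. The $m$ points cut $U_{n-1}$ into $m+1$ pieces. Since the pieces have disjoint interiors, their free lengths also total more than $(m+1)R_n$. Hence some piece $[l,r]$ has free length greater than $R_n$.

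No experiment of block $n-\tau$ lies strictly between $l$ and $r$. Return $+1$ for those at points $x\le l$, and $-1$ for those at points $x\ge r$. Then $U_n=[l,r]$, and (3.6) holds.

In particular, the final interval $U_{N+\tau}=[a,b]$ has length greater than $1$. Take $f$ with $f'=1$ on $[0,a]$, $f'=-1$ on $[b,d]$, and $f'$ linear on $[a,b]$. This function satisfies the assumptions of Section 2. Because the intervals $U_n$ are nested, it agrees with every result returned. The strategy therefore fails on $f$.

### (b) Feasibility

Let $d=L_N$, and apply (3.3) to any $f$. List the pending experiments in the current interval of uncertainty $[l,r]$ as $p_1,\dots,p_s$, ordered by block and, within a block, by index. Put $p_0=l$. It will be shown that at the end of period $n$,

(3.7) $\quad p_i-p_{i-1}=\text{weight of }p_i\quad(1\le i\le s),\qquad r-p_s=R_n.$

For $n=0$ this says that $d=L_N$. Suppose it holds for $n-1$, so that $l'_{n-1}=p_s$. Rule (3.3) extends the list by $k_n$ points at spacing $w_n$. By (3.4), the last gap shrinks from $R_{n-1}$ to $R_n>0$. Thus the new points lie in $[l,r]$, and the extended list satisfies (3.7). If $n\le\tau$, the period is over.

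Otherwise the results of block $n-\tau$ arrive. Those from outside $[l,r]$ do not alter the interval. No earlier block is pending, so the experiments of this block in $[l,r]$ are $p_1,\dots,p_m$ for some $m\ge0$. There are two cases.

- If $U_n=[p_{i-1},p_i]$ with $1\le i\le m$, then $U_n$ contains no pending experiment and has length $w_{n-\tau}=R_n$.
- If $U_n=[p_m,r]$, then the first $m$ points leave the list, and the remaining gaps are unchanged.

In both cases (3.7) holds. At the end of period $N+\tau$ nothing is pending, so (3.7) gives $r-l=R_{N+\tau}=1$. ∎

## 4. Example

Take $N=3$, $\tau=1$, and $(k_1,k_2,k_3)=(2,1,3)$. Then $(L_1,L_2,L_3)=(4,5,13)$, and the weights are $(w_1,w_2,w_3)=(4,1,1)$.

On $[0,13]$, rule (3.3) puts the first block at $4$ and $8$, and the second at $9$. The first results leave $[0,4]$, $[4,8]$, or $[8,13]$. Each has free length $4=R_2$, since the last contains a pending experiment of weight $1$. In every case the third block completes a division into unit intervals.

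On $[0,13.5]$, suppose a strategy puts the first block at $5$ and $9.5$, and the second at $1$. The three pieces have lengths $5,\ 4.5,\ 4$ and free lengths $4,\ 4.5,\ 4$. An adversary who chose the longest piece would lose to a third block at $2,3,4$. The adversary of Section 3 chooses $[5,9.5]$, where the three remaining experiments must leave a gap of at least $9/8$.

## 5. Summary

The theorem of Beamer and Wilde has been proved for arbitrary prescribed block sizes and any constant delay. An experiment costs at most its weight in free length when it is placed. If it later cuts the interval of uncertainty, that weight is returned, and it is exactly the amount needed for the one additional piece. An adversary can therefore preserve a strict excess of free length over $R_n$, while strategy (3.3) keeps the free length equal to $R_n$ whatever the results.
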